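\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\saw}{\operatorname{saw}}
\newcommand{\Opt}{\operatorname{Opt}}
\newcommand{\SAE}{\mathsf{SAE}}
\newcommand{\SBAE}{\mathsf{SBAE}}
\newcommand{\SOAE}{\mathsf{SOAE}}

\begin{document}
\title{\textsc{The Optimal Reconstruction Error of Deep Symmetric Autoencoders}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

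\begin{abstract}
Symmetric autoencoders are a nonlinear counterpart of the Proper Orthogonal Decomposition (POD). Brivio and Franco bounded their reconstruction error, under orthogonality constraints, by weighted sums of layerwise projection errors. The weights in their two bounds differ by factors that are exponential in the depth, and the best error attainable by a given architecture has remained unknown. In this work we estimate that error from the spectrum of the data. For log-concave data, the LeakyReLU activation and every sequence of widths $n_1\ge\dots\ge n_l$, we prove upper and lower bounds of the same water-filling form, with constants independent of the depth and of all dimensions. If the eigenvalues decay like $i^{-1-\nu}$, the optimal error has exact order $N^{-\nu}$, where $N=\min_k(1+k\log\kappa)n_k$ and $\kappa$ is the ratio between the slopes of the activation. We also show that, for all square-integrable data and every latent dimension, the optimal error of constant-width networks tends to the Eckart-Young-Schmidt bound of the first layer as the depth grows. For subexponential data and width at least four, the convergence is exponential.
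\end{abstract}

\section{Introduction}
The accuracy of linear dimensionality reduction is completely described by the Eckart-Young-Schmidt (EYS) theorem: the best error achievable with $n$ variables is the sum $\tau_n$ of the covariance eigenvalues beyond the $n$th. Deep autoencoders are used in the hope of doing better than $\tau_n$ with the same number of latent variables. Among them, symmetric orthogonal autoencoders stay closest to the linear model. Their weight matrices are orthonormal, their activation is invertible, and the decoder retraces the steps of the encoder, so that the whole network is a nonlinear projector. These are strong restrictions, and it is natural to ask how much accuracy depth can provide under them.

\paragraph{Existing literature.}
Autoencoders with biorthogonal weights and mutually inverse activations were proposed by Otto et al.\ \cite{otto}. The closest work to ours is that of Brivio and Franco \cite{BF}. Their main theorem bounds the error of an orthogonal network from both sides by the projection errors of its hidden states. They place the optimal error between $\tau_{n_1}$, where $n_1$ is the first hidden dimension, and a quantity computed by iterated SVD. For Gaussian data, however, that quantity is no smaller than the POD error $\tau_{n_l}$ at the latent dimension (Remark~\ref{rem:gauss}). The architecture has since been extended to convolutional layers \cite{licausi}, but we know of no improvement of these bounds.

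Other models have been studied from related angles. For unconstrained autoencoders, see \cite{kvalheim} on manifold data and \cite{franco} on random fields. Two-layer networks are compared with the rate-distortion limit in \cite{shevchenko}, and networks whose encoder and decoder share one forward map are analyzed in \cite{medina}. The principle that Lipschitz encoders and decoders are limited by entropy is developed in \cite{cohen}, and our lower bound is a mean-square version of it. Packing several variables into one along a space-filling curve is an old idea \cite{shannon}, and digit coding is used for narrow networks in \cite{park}. The difficulty here is to do this efficiently with layers that are orthogonal, tied to the decoder and never widen.

\paragraph{Our contribution.}
We replace the layerwise bounds by estimates that involve only the data and the architecture. For log-concave data and the LeakyReLU activation, the optimal error is governed by a reverse water-filling formula, in which the $k$th layer acts as a channel of capacity proportional to $(1+k\log\kappa)n_k$ (Theorem~\ref{thm:main}). For polynomially decaying spectra this determines the error up to a constant factor (Corollary~\ref{cor:poly}). Without log-concavity, and for both activations considered in \cite{BF}, we prove that the lower bound $\tau_{n_1}$ is the exact limit of the optimal error for large depth. We also give an exponential rate whose exponent has the right order when the latent dimension is at most $n_1/2$ (Corollary~\ref{cor:deep}).

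\paragraph{Work organization.}
Section~\ref{sec:back} fixes the notation and collects the classical results that we use. Section~\ref{sec:sym} recalls symmetric autoencoders and develops the building blocks of our construction. The error bounds are proved in Section~\ref{sec:bounds}. Three routine proofs are deferred to the Appendix.

\section{Mathematical background and notation}\label{sec:back}

\subsection{Notation}
Logarithms are natural, $x_+:=\max\{x,0\}$, $\log_+x:=(\log x)_+$, and $\|\cdot\|$ is the Euclidean norm. The datum is a square-integrable random vector $\bu$ in $\R^{n_0}$. Its covariance matrix $\boldsymbol\Sigma[\bu]$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots$, with $\lambda_i:=0$ for $i>n_0$. We denote by $\xi_i$ the coordinates of $\bu-\E[\bu]$ in a corresponding orthonormal eigenbasis, and set $\tau_n:=\sum_{i>n}\lambda_i$. The subexponential norm of a real random variable is
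$$\|X\|_\psi:=\inf\{a>0:\E e^{|X|/a}\le2\}.$$
It satisfies $\E X^2\le2\|X\|_\psi^2$ and $\|1\|_\psi=1/\log2$.

\paragraph{Water-filling.}
For an integer $n\ge0$ and a real $r>0$, let
$$\vartheta(n,r):=\inf\Big\{\vartheta>0:\sum_{i>n}\log_+\frac{\lambda_i}{\vartheta}\le r\Big\},\qquad
\W(n,r):=\sum_{i\ge1}\min\{\lambda_i,\vartheta(n,r)\}.$$
Both quantities are nonincreasing in $n$ and $r$, and vanish if $\lambda_{n+1}=0$. Otherwise $0<\vartheta(n,r)\le\lambda_{n+1}$, and the constraint holds with equality. The value $\W(0,r)$ is the Gaussian distortion-rate function at $r/2$ nats \cite[Chapter 10]{cover}. In $\W(n,r)$, the first $n$ modes do not count towards the rate.

\subsection{Classical results on entropy and log-concavity}
We write $\mathsf H$ for discrete entropy and $\mathsf h$ for differential entropy. If $X$ takes values in $\R^n$ and $[X]$ is a nearest point of $\mathbb Z^n$, then
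\begin{equation}\label{eq:round}
\E\|X\|^2\le nv,\quad v\ge1\qquad\Longrightarrow\qquad 2\mathsf H([X])\le n\log(C_1v),\quad C_1:=8\pi e.
\end{equation}
Indeed, if $U$ is independent of $X$ and uniform on $[-\frac12,\frac12]^n$, then $\mathsf H([X])=\mathsf h([X]+U)$ and $\E\|[X]+U\|^2\le4nv$, and Gaussians maximize entropy for a given second moment.

A random vector is \emph{log-concave} if it has a log-concave density on some affine subspace. Examples are Gaussian vectors and uniform distributions on convex bodies. Marginals of log-concave vectors are log-concave, and Borell's lemma gives $\|\xi_i\|_\psi\le C\sqrt{\lambda_i}$ with a universal constant \cite[Chapter 2]{BGVV}. We also need the entropy form \cite{bobkov} of the slicing theorem.

\begin{theorem}[{Klartag and Lehec \cite[Theorem 1.2 and Eq.\ (6)]{KL}}]\label{thm:slicing}
There is a universal $L\ge1$ such that every log-concave $X$ with nonsingular covariance satisfies $2\mathsf h(X)\ge\log\det(2\pi eL^{-1}\boldsymbol\Sigma[X])$.
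\end{theorem}

For Gaussian vectors this is an elementary identity with $L=1$.

\section{Symmetric autoencoders as reversible circuits}\label{sec:sym}

\subsection{Classes, activations and known bounds}
We follow the terminology of \cite{BF}. Fix a \emph{skeleton} $n_0\ge n_1\ge\dots\ge n_l\ge1$ and a bilipschitz activation $\rho:\R\to\R$, acting componentwise. A symmetric autoencoder ($\SAE$) has the reconstruction map $\mathscr R=d_1\circ\dots\circ d_l\circ e_l\circ\dots\circ e_1$, where
$$e_k(\mathbf h)=\rho(\mathbf E_k\mathbf h+\mathbf e_k),\qquad d_k(\mathbf h)=\mathbf D_k\rho^{-1}(\mathbf h)+\bb_k,\qquad \mathbf E_k^\top,\mathbf D_k\in\R^{n_{k-1}\times n_k}.$$
It is biorthogonal ($\SBAE$) if $\mathbf E_k\mathbf D_k=\mathbf I$ and $\mathbf e_k=-\mathbf E_k\bb_k$. It is orthogonal ($\SOAE$) if, moreover, $\mathbf D_k=\mathbf E_k^\top=:\bV_k$. For each class, $\Opt(\cdot)$ denotes the infimum of $\E\|\bu-\mathscr R(\bu)\|^2$ over the networks with the given skeleton and activation. We set
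$$\kappa:=\Lip(\rho)\Lip(\rho^{-1}),\qquad\gamma:=\log\kappa,$$
so that $\kappa-1$ is the sharpness defined in \cite{BF}.

Our upper bounds concern the two activations used there. The first is $\operatorname{LeakyReLU}_{\alpha,\beta}(x)=\alpha x+(\beta-\alpha)x_+$, with distinct $\alpha,\beta>0$. We assume $\alpha<\beta$, since replacing $\rho$ by $-\rho(-\,\cdot)$ only changes the signs of weights and biases. The second is the hyperbolic activation \cite{otto},
$$\operatorname{HypAct}_\theta(x)=\frac{b_\theta}{a_\theta}x-\frac{\sqrt2}{a_\theta\sin\theta}+\frac1{a_\theta}\sqrt{\Big(\frac{2x}{\sin\theta\cos\theta}-\frac{\sqrt2}{\cos\theta}\Big)^2+2a_\theta},$$
where $0<\theta<\pi/4$, $a_\theta=\csc^2\theta-\sec^2\theta$ and $b_\theta=\csc^2\theta+\sec^2\theta$. It is convex and vanishes at $0$. Its slopes at $-\infty$ and $+\infty$ are $\alpha:=\tan(\pi/4-\theta)$ and $\beta:=1/\alpha$. In both cases $\kappa=\beta/\alpha$.

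We fix an arbitrary $\kappa_0>1$, and call these activations \emph{standard} when $\kappa\le\kappa_0$. Unless otherwise stated, $c$ and $C$ denote positive constants that depend only on $\kappa_0$.

\paragraph{The layerwise bounds.}
For an orthogonal network, let $E_k:=e_k\circ\dots\circ e_1$, with $E_0$ the identity, and let $\pi_k$ be the mean squared distance of $E_k(\bu)$ from $\bb_{k+1}+\operatorname{span}(\bV_{k+1})$. Theorem 4.1 of \cite{BF} states that
$$\sum_{k=0}^{l-1}\Lip(\rho)^{-2k}\pi_k\le\E\|\bu-\mathscr R(\bu)\|^2\le\sum_{k=0}^{l-1}\Lip(\rho^{-1})^{2k}\pi_k.$$
Let $\tilde E_k$ be the partial encoders obtained by choosing each layer through the POD of the previous hidden state. Then \cite[Eq.\ (10) and Corollary 4.1]{BF} give
\begin{equation}\label{eq:BF}
\tau_{n_1}\le\Opt(\SAE)\le\Opt(\SBAE)\le\Opt(\SOAE)\le\sum_{k=0}^{l-1}\Lip(\rho^{-1})^{2k}\!\!\sum_{i>n_{k+1}}\!\!\lambda_i(\boldsymbol\Sigma[\tilde E_k(\bu)]).
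\end{equation}

\begin{remark}\label{rem:gauss}
Suppose that the $\xi_i$ are independent, as for Gaussian data. By induction, all hidden covariances are diagonal and each POD after the first selects coordinates, provided that coordinate vectors are chosen as eigenvectors in case of ties. Each coordinate of $\tilde E_k(\bu)$ is then a function of a single $\xi_i$, with variance at least $\Lip(\rho^{-1})^{-2k}\lambda_i$. Since $n_0-n_l$ coordinates are dropped in total, the right-hand side of \eqref{eq:BF} is at least $\tau_{n_l}$, whatever the depth.
\end{remark}

\subsection{Circuits and their realization}\label{sec:real}
For the rest of this section, $\rho$ is standard. Let $\sigma(x):=x+(\kappa-1)x_+$. A \emph{gate} is a map of $\R^d$ that applies $\sigma$, $\sigma^{-1}$ or $x\mapsto\kappa^{\pm1}x$ to one coordinate and fixes the others. A \emph{circuit} is a composition of gates and affine isometries. Its \emph{cost} is $\gamma$ times the number of gates. A circuit of cost $t$ is $e^t$-Lipschitz, and its inverse is a circuit of the same cost.

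To run circuits inside a network, we use large biases to make neurons linear, as is customary for narrow networks (see, e.g., \cite{hwang}). A \emph{relaxed network} is an $\SOAE$ in which any neuron may use $x\mapsto\alpha x$ or $x\mapsto\beta x$ instead of $\rho$, with the corresponding inverse in the decoder.

\begin{lemma}\label{lem:relax}
\emph{(i)} $\Opt(\SOAE)$ is at most the error of any relaxed network with the same skeleton. In particular, $\Opt(\SOAE)\le\tau_{n_l}$.

\emph{(ii)} In the hyperbolic case, $\sup|\rho-\operatorname{LeakyReLU}_{\alpha,\beta}|\le C\gamma$.
\end{lemma}
\begin{proof}See Appendix~\ref{app}.\end{proof}

The $k$th encoding layer of a relaxed network applies an arbitrary affine isometry, deletes $n_{k-1}-n_k$ coordinates, and applies the activations. The decoding layer undoes these steps, writing zeros in the deleted positions. We write the hidden state as $M\bz$, where $M>0$ is a deterministic scale, and call the entries of $\bz$ \emph{registers}. Besides affine isometries of $\bz$, two operations are available.
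\begin{itemize}
\item An \emph{idle layer} uses the slope $\beta$ everywhere. It fixes $\bz$ and multiplies $M$ by $\beta$.
\item Two consecutive layers can apply to each register its own gate, or the identity, while multiplying $M$ by $\alpha\beta$. For the identity and the factors $\kappa,\kappa^{-1}$, use the slopes $(\alpha,\beta)$, $(\beta,\beta)$ and $(\alpha,\alpha)$, respectively. For $\sigma$, use $\rho$ followed by the slope $\beta$. For $\sigma^{-1}$, use $-\rho(-\,\cdot)$ followed by the slope $\alpha$, placing the signs in the isometries.
\end{itemize}
Hence circuits of cost at most $t$ on disjoint sets of registers can be run simultaneously in at most $2t/\gamma+1$ layers.

For the LeakyReLU this realization is exact. For the hyperbolic activation, $\alpha\beta=1$ and $\beta=e^{\gamma/2}$, and the linear gates are still exact. By Lemma~\ref{lem:relax}(ii), each nonlinear gate is replaced by a homeomorphism that is uniformly within $C\gamma/M$ of it, and the same holds for the inverses. By telescoping, a circuit $G$ of cost $t$ is realized as a homeomorphism $\tilde G$ with
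\begin{equation}\label{eq:perturb}
\sup\|\tilde G-G\|+\sup\|\tilde G^{-1}-G^{-1}\|\le Cte^t/M.
\end{equation}
This error can be made small by inserting idle layers beforehand.

\subsection{Maps of low cost}
\begin{lemma}\label{lem:elem}
A linear map $\mathbf A$ of $\R^2$ with $|\det\mathbf A|=1$ is a circuit of cost at most $C(1+\log\|\mathbf A\|_{\mathrm{op}})$. The shear $(x,y)\mapsto(x,y+ax_+)$ is a circuit of cost at most $C(1+\log_+|a|)$. Consequently, $(x,y)\mapsto(x,y+f(x))$ is a circuit for every continuous piecewise linear $f$ with finitely many pieces.
\end{lemma}
\begin{proof}See Appendix~\ref{app}.\end{proof}

We shall need shears with about $e^b$ pieces at cost $O(b)$, and we obtain them by approximation. For homeomorphisms $F,G$ of $\R^4$, let
$$\Delta(F,G):=\sup_{\bz}\frac{\|F(\bz)-G(\bz)\|+\|F^{-1}(\bz)-G^{-1}(\bz)\|}{1+\|\bz\|}.$$
Consider a family of homeomorphisms $F$ of $\R^4$, indexed by $b\ge1$, by $\kappa\in(1,\kappa_0]$ and possibly by other parameters. We call it \emph{cheap} if, with constants that are uniform over the family,
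\begin{itemize}
\item[(a)] $\Lip(F^{\pm1})\le e^{Cb}$ and $\|F^{\pm1}(0)\|\le e^{Cb}$;
\item[(b)] for every $p\ge1$, each $F$ satisfies $\Delta(F,G)\le e^{-pb}$ for some circuit $G$ of cost at most $C_pb$.
\end{itemize}
A family of functions $f:\R\to\R$ is cheap if the shears that add $f(z_1)$ to $z_2$ are. Operations on families are performed between members with the same $b$ and $\kappa$. For $A\ge1$, we write $\eta_A$ for an integer power of $\kappa$ in $[e^{-Ab}/\kappa_0,e^{-Ab}]$. For fixed $A$, multiplying one coordinate by $\eta_A$ is cheap.

\begin{lemma}\label{lem:closure}
\emph{(i)} The inverse of a cheap family and the composition of two cheap families are cheap.

\emph{(ii)} A family that satisfies \emph{(a)} and, for every $p$, is within $\Delta$-distance $e^{-pb}$ of some cheap family, is cheap.

\emph{(iii)} The function $x_+$ and the affine functions with coefficients bounded by $e^{Cb}$ are cheap. The sum and the composition of two cheap functions are cheap.
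\end{lemma}
\begin{proof}See Appendix~\ref{app}.\end{proof}

Let $\saw(x):=\operatorname{dist}(x,2\mathbb Z)$. For a positive integer $q$, let $\saw_q(x):=\saw(\min\{|x|,2q\})$, which equals $\saw$ on $[-2q,2q]$ and vanishes elsewhere. Ordinary networks produce such functions by iterating the tent map \cite{telgarsky}, which is not invertible. We use instead the tropical Cayley dynamics of Spalding and Veselov \cite{spalding} (see also \cite{filip}). We combine it with Bennett's scheme of computing, copying and uncomputing \cite{bennett}, on working registers that already hold data, in the spirit of \cite{buhrman}.

\begin{lemma}\label{lem:saw}
The functions $\saw_q$, with $q=\lceil e^b\rceil$, are cheap.
\end{lemma}
\begin{proof}
For all real $x,y$,
$$\saw(x+y)+\saw(x-y)=1+|\saw(x)-\saw(y)|-|\saw(x)+\saw(y)-1|.$$
Indeed, both sides are even and $2$-periodic in each variable, and for $x,y\in[0,1]$ we have $\saw(x-y)=|x-y|$ and $\saw(x+y)=1-|x+y-1|$. Define
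$$\Phi(\bz):=\big(z_2,\;z_3,\;1-z_1+|z_2-z_3|-|z_2+z_3-1|,\;z_4\big).$$
This map fixes the origin and, by Lemma~\ref{lem:elem}, is a circuit of cost at most $C$. Let $f_0=0$, $f_1=f_2=1,\dots$ be the Fibonacci numbers. The identity above gives, by induction,
\begin{equation}\label{eq:fib}
\Phi^j(0,x,x,z_4)=\big(\saw(f_jx),\saw(f_{j+1}x),\saw(f_{j+2}x),z_4\big),\qquad x\in[0,1].
\end{equation}
Choose $j\le Cb$ with $f_j\ge2q$. Then $\Phi^j$ is cheap. By Lemma~\ref{lem:closure}, so are the function $g(x):=\min\{|x|,2q\}/f_j\in[0,1]$ and, for fixed $A$, the map
$$Q(\bz):=\big(\eta_Az_1,\;\eta_Az_2+g(z_1),\;\eta_Az_3+g(z_1),\;z_4\big).$$
Let $U$ add the first coordinate to the fourth. The cheap map $(\Phi^jQ)^{-1}U(\Phi^jQ)$ fixes $z_1,z_2,z_3$ and adds to $z_4$ the first coordinate of $\Phi^jQ(\bz)$. This quantity does not depend on $z_4$. By \eqref{eq:fib}, it differs from $\saw(f_jg(z_1))=\saw_q(z_1)$ by at most $e^{Cb}\eta_A\|\bz\|$, where $C$ is independent of $A$. Since $A$ is arbitrary, Lemma~\ref{lem:closure}(ii) applies.
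\end{proof}

\subsection{Merging registers}
We now store two variables in one. The decoder runs along a zigzag curve, and it is essential that its Lipschitz constant be only about the inverse of the accuracy.

\begin{lemma}\label{lem:pair}
For every $b\ge1$ and every square-integrable $\bz$ in $\R^2$, there is a circuit $\Pi$ on $\R^2$ with the following properties. The maps $\Pi\times\mathrm{Id}_{\R^2}$ form a cheap family. The first component $E$ of $\Pi$ and the curve $D:=\Pi^{-1}(\cdot,0)$ satisfy
$$|E(\bz)|\le\tfrac14(1+|z_1|+|z_2|),\qquad\Lip(D)\le Cbe^b,$$
$$\|\bz-D(E(\bz))\|_{L^2}\le Cbe^{-b}+C\|\bz\mathbf 1_{\{\|\bz\|>8b\}}\|_{L^2}.$$
\end{lemma}
\begin{proof}
Set $T:=8b$, $q:=\lceil e^b\rceil\ge3$, $\delta:=q^{-2}$ and
$$\phi(x):=\Big|\saw(x)+\frac{\saw(x+\delta)-\saw(x)}{2\delta}-\frac12\Big|.$$
Inspecting the four pieces in $[0,2]$ shows that $\phi$ is $1$-periodic, equals $x$ on $[0,1-\delta]$, and decreases affinely to $0$ on $[1-\delta,1]$. Writing $\bar x$ for the point of $[-q,q]$ nearest to $x$, let
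$$S(x):=2(x-\phi(\bar x)),\qquad J(t):=t/2+(1/2-\delta)\saw_q(t).$$
In $\phi(\bar x)$ we may replace $\saw$ by $\saw_q$, so $S$ and $J$ are cheap by Lemmas~\ref{lem:closure} and~\ref{lem:saw}.

For integers $-q\le j<q$, the function $S$ equals $2j$ on $[j,j+1-\delta]$ and increases affinely to $2j+2$ on $[j+1-\delta,j+1]$. The function $J$ maps $[2j,2j+1]$ and $[2j+1,2j+2]$ affinely onto these two intervals. Also, $S(J(t))=t$ for $|t|\ge2q$. Therefore
\begin{equation}\label{eq:SJ}
t-S(J(t))=\saw_q(t)\qquad\text{for all }t\in\R.
\end{equation}

For $\omega\in[0,1)$, put
$$x:=\frac{qz_1}{2T}+\omega,\quad y:=\frac{z_2+T}{2T},\quad t:=y+S(x),\qquad
\Pi(\bz):=\Big(\frac t{12q},\;48T^2\big(x-J(t)\big)\Big).$$
By averaging, we can fix $\omega$ so that $\mathbb P(x-\lfloor x\rfloor>1-\delta)\le\delta$. The map $\Pi$ is obtained in three steps: the shear $z_2\mapsto z_2+T+2TS(x)=2Tt$, the shear $z_1\mapsto z_1-\frac{2T}q(J(t)-\omega)$, and the linear map $(z_1,z_2)\mapsto(z_2/(24Tq),24Tqz_1)$. Hence it is a circuit, and it is cheap. The bound on $E$ follows from $|t|\le|y|+2|x|+2\le3q(1+|z_1|+|z_2|)$. By \eqref{eq:SJ},
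$$D\Big(\frac t{12q}\Big)=\Big(\frac{2T}q\big(J(t)-\omega\big),\;2T\saw_q(t)-T\Big).$$
As $J$ and $\saw_q$ are $1$-Lipschitz, $\Lip(D)\le CTq$.

Finally, $|J(t)-x|\le(|y|+3)/2$, so the first coordinate of $\bz-D(E(\bz))$ is at most $(4T+|z_2|)/q$ in absolute value. The second is at most $T+|z_2|$. It vanishes if $\|\bz\|\le T$ and $x-\lfloor x\rfloor\le1-\delta$, because then $|x|<q$, $y\in[0,1]$ and $t=y+2\lfloor x\rfloor$, whence $\saw_q(t)=y$. Taking $L^2$ norms concludes the proof.
\end{proof}

\begin{lemma}\label{lem:block}
There is $C_0=C_0(\kappa_0)\ge1$ with the following property. Let $b\ge1$, $s\in\{1,2,3\}$, and let $\bz$ be a random vector in $\R^4$ with $\|z_i\|_\psi\le1$ for all $i$. There is a circuit $G$ of cost at most $Cb$ such that, whenever $\Delta(G,\tilde G)\le e^{-8b}$, the vector $\bc$ of the first $s$ coordinates of $\tilde G(\bz)$ satisfies $\|c_i\|_\psi\le1$ and
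\begin{equation}\label{eq:block}
\|\bz-\tilde G^{-1}(\hat\bc,0)\|_{L^2}\le C_0b\Big(e^{-b}+e^b\max_i\|c_i-\hat c_i\|_{L^2}\Big).
\end{equation}
Here $\hat\bc$ is any square-integrable vector in $\R^s$ if $s\ge2$, and $\hat\bc=\bc$ if $s=1$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:pair} to two variables of $\psi$-norm at most $1$. Their Euclidean norm $X$ satisfies $\E e^{X/2}\le2$ and $X^2\mathbf 1_{\{X>8b\}}\le Ce^{X/2-2b}$. Thus the pairing has error at most $Cbe^{-b}$. Its code has $\psi$-norm at most $(2+1/\log2)/4<0.9$.

We define a cheap map $F$ as follows. If $s=3$, pair $z_1$ with $z_2$, halve $z_3$ and $z_4$, and multiply the second output of the pairing by $4$; this rescaling is covered by Lemma~\ref{lem:elem}. If $s=2$, pair $z_1$ with $z_2$ and $z_3$ with $z_4$. If $s=1$, do the same and then pair the two codes, with $3b$ in place of $b$. In each case, move the second outputs of the pairings to the last positions.

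Let $\bc'$ consist of the first $s$ coordinates of $F(\bz)$, and let $D_F:=F^{-1}(\cdot,0)$. Then
$$\|c_i'\|_\psi<0.9,\qquad\|\bz-D_F(\bc')\|_{L^2}\le Cbe^{-b},\qquad
\Lip(D_F)\le\begin{cases}Cbe^b,&s\ge2,\\Cb^2e^{4b},&s=1.\end{cases}$$
For $s=1$, we used that the third pairing adds an error of at most $Cbe^b\cdot be^{-3b}$.

Choose $G$ with $\Delta(F,G)\le e^{-8b}$, so that $\Delta(F,\tilde G)\le2e^{-8b}$. Then
$$\|c_i-c_i'\|_\psi\le2e^{-8b}(4+1/\log2)<0.1,$$
which proves the first claim. Moreover, the left-hand side of \eqref{eq:block} is at most
$$\|\bz-D_F(\bc')\|_{L^2}+\Lip(D_F)\big(Ce^{-8b}+\|\bc-\hat\bc\|_{L^2}\big)+2e^{-8b}\big(C+\|\bc-\hat\bc\|_{L^2}\big),$$
which gives \eqref{eq:block}.
\end{proof}

\section{Error bounds beyond the layerwise estimates}\label{sec:bounds}

\subsection{An upper bound for subexponential data}
Recovering $\xi_i$ with accuracy $\epsilon$ requires about $\log(\|\xi_i\|_\psi/\epsilon)$ digits. The next theorem says that a neuron in the $k$th layer can carry either one component exactly, or several components with about $\gamma k$ digits in total.

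\begin{theorem}\label{thm:upper}
There is $C_*=C_*(\kappa_0)$ with the following property. Let $\rho$ be standard, $4\le m\le n_1$ and $\epsilon>0$. Suppose that $b_i:=1+\log_+(\|\xi_i\|_\psi/\epsilon)$ is finite for $i\le m$, and that
\begin{equation}\label{eq:kraft}
\sum_{i=1}^m\min\Big\{1,\frac{C_*b_i}{\gamma k}\Big\}\le\frac{n_k}4\qquad\text{for every $k$ with }n_k<m.
\end{equation}
If $\rho$ is hyperbolic, suppose also that $\gamma k\ge C_*\log(1/\epsilon)$ for these $k$. Then
$$\Opt(\SOAE)\le\tau_m+m\epsilon^2.$$
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:relax}, we may assume that $m>n_l$, and it suffices to build a relaxed network. For $j\ge1$, set
$$B_j:=A(2^{j+1}-j-1),\qquad\epsilon_j:=2C_0B_je^{-B_j}.$$
We have $A2^j\le B_j\le A2^{j+1}$ and $B_{j+1}=2B_j+Aj$. Hence we can fix $A=A(\kappa_0)\ge1$ so large that
\begin{equation}\label{eq:eps}
\epsilon_{j+1}\le e^{-2B_j}\le\epsilon_j\le\kappa_0^{-1}e^{-2^j}\qquad\text{for all }j\ge1.
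\end{equation}
Let $j_i$ be the least $j\ge1$ with $2^j\ge b_i$, so that $2^{j_i-1}\le b_i$. Let $n_*:=\max\{n_l,4\}$.

\smallskip\noindent\emph{Step 1: the encoder.}
The first isometry passes to principal coordinates. We start with $M=\epsilon$, so that the registers are the $\xi_i/\epsilon$. The first $m$ registers are \emph{live} and the others are \emph{spent}. Spent registers are never modified, and are deleted when the skeleton requires it. Live registers are either \emph{waiting} or \emph{active}; initially all are waiting.

We begin with $k_0$ idle layers. For the LeakyReLU, $k_0:=0$. In the hyperbolic case, $k_0:=\lceil2\gamma^{-1}\log_+(1/\epsilon)\rceil$, so that $M\ge1$ from then on. We then proceed in stages $j=1,2,\dots$, each consisting of two operations.
\begin{itemize}
\item[(1)] Every register $i$ with $j_i=j$ is divided by a power of $\kappa$ in $[e^{b_i},\kappa_0e^{b_i}]$ and becomes active.
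\item[(2)] The active registers are split into as many disjoint quadruples as possible. Going through these in turn, we merge each into $s=2$ active registers by Lemma~\ref{lem:block} with $b=B_j$, and declare the other outputs spent. We take $s=3$ instead if exactly $n_*+1$ registers are live, and we do not merge if only $n_*$ are live.
\end{itemize}
There is one exception when $n_l\le3$. In the first stage $j\ge\max_ij_i$ that starts with four live registers, we merge them with $s=n_l$. In all cases, the process stops at the end of the stage in which the number of live registers reaches $n_l$, and the remaining layers are idle. All active registers have $\psi$-norm at most $1$ throughout, as Lemma~\ref{lem:block} requires.

The circuits of stage $j$ have cost at most $C2^j$ and are run in parallel. In the hyperbolic case, we precede them by $\lceil C2^j/\gamma\rceil$ idle layers, so that \eqref{eq:perturb} gives $\Delta(G,\tilde G)\le e^{-8B_j}$. After padding with idle layers, stage $j$ occupies exactly $\Lambda2^{j-1}$ layers, for some integer $\Lambda\le C/\gamma$ independent of $j$.

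\smallskip\noindent\emph{Step 2: the encoder fits the skeleton.}
Let $w_j$ be the number of live registers after stage $j$. If $w_j>n_*$, every quadruple so far has been merged into two registers. In that case, each execution of (2) has turned $p$ active registers into at most $p/2+3/2$. Thus fewer than $3+\sum_{j_i\le j}2^{j_i-j-1}$ registers are active, while the waiting ones have $b_i>2^j$. It follows that
\begin{equation}\label{eq:count}
w_j\le n_*\qquad\text{or}\qquad w_j<3+\sum_{i=1}^m\min\{1,2^{-j}b_i\}.
\end{equation}

Layers with $n_k\ge m$ can hold all live registers. Let $n_k<m$. Some term in \eqref{eq:kraft} is smaller than $1$, so $\gamma k>C_*$. For $C_*$ large, this and the additional hypothesis in the hyperbolic case give $k_0\le k/2$. If the process has stopped before layer $k$, only $n_l\le n_k$ registers are live. Otherwise, layer $k$ belongs to some stage $j$, and we must show that $w_{j-1}\le n_k$.

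We have $k/2\le k-k_0\le\Lambda2^j$. For $C_*$ large, this implies $2^{2-j}\le C_*/(\gamma k)<1$. Hence $j\ge3$ and
\begin{equation}\label{eq:count2}
\sum_{i=1}^m\min\{1,2^{-(j-2)}b_i\}\le n_k/4.
\end{equation}
If $n_k\ge4$, then $n_*\le n_k$ and $3+n_k/4\le n_k$, so \eqref{eq:count} gives $w_{j-1}\le w_{j-2}\le n_k$. If $n_k\le3$, then \eqref{eq:count} gives $w_{j-2}\le4$, and \eqref{eq:count2} gives $j_i\le j-2$ for all $i$. The exceptional merge has then taken place by stage $j-1$, and $w_{j-1}=n_l\le n_k$.

So only spent registers ever need to be deleted. Taking $k=l$ shows that the process stops before the last layer. The latent variables are therefore exactly the $n_l$ registers that are live at the end.

\smallskip\noindent\emph{Step 3: the error.}
The decoder returns every spent register as zero, and returns the final live registers exactly. We claim that every register that is active after operation (1) of stage $j$ is recovered with $L^2$ error at most $\epsilon_j$. We argue by backward induction on $j$. The registers that are active at the end of stage $j$ are recovered within $\epsilon_{j+1}$, and exactly if $j$ is the last stage. For a register that is not merged in stage $j$, the claim follows from $\epsilon_{j+1}\le\epsilon_j$. For a merged one, \eqref{eq:block} and \eqref{eq:eps} bound the error by
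$$C_0B_j\big(e^{-B_j}+e^{B_j}\epsilon_{j+1}\big)\le\epsilon_j.$$
The case $s=1$ occurs only in the last stage, where $\hat\bc=\bc$. This proves the claim.

Consequently, each $\xi_i$ with $i\le m$ is recovered exactly if it never becomes active, and with error at most $\epsilon\kappa_0e^{b_i}\epsilon_{j_i}\le\epsilon$ otherwise. The remaining components contribute $\tau_m$ to the squared error.
\end{proof}

\subsection{Two-sided bounds for log-concave data}
For the converse, we show that an accurate reconstruction would give a description of $\bu$ with too little entropy.

\begin{lemma}\label{lem:lower}
Let $\bu$ be log-concave. For $p=1,\dots,P$, let $E^{(p)}:\R^{n_0}\to\R^n$ and $D^{(p)}:\R^n\to\R^{n_0}$ satisfy $E^{(p)}\circ D^{(p)}=\mathrm{Id}$ and $\Lip(E^{(p)})\Lip(D^{(p)})\le K$. If the random vector $\hat\bu$ takes values in $\bigcup_pD^{(p)}(\R^n)$, then
$$\E\|\bu-\hat\bu\|^2\ge c\,\W(n,\;Cn+2n\log K+2\log P),$$
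where $c$ and $C$ are universal.
\end{lemma}
\begin{proof}
We work in principal coordinates, so that $\bu=(\xi_i)_i$. After rescaling the latent variables, $\Lip(D^{(p)})\le1$ and $\Lip(E^{(p)})\le K$. Note that $K\ge1$. With $L$ as in Theorem~\ref{thm:slicing}, set
$$\eta^2:=\frac1{8L},\qquad r:=n\log\frac{4C_1^2K^2}{\eta^2}+2\log P,\qquad\vartheta:=\vartheta(n,r),\qquad W:=\W(n,r).$$
We may assume that $\lambda:=\lambda_{n+1}\ge\vartheta>0$. Suppose, for a contradiction, that $\E\|\bu-\hat\bu\|^2\le\eta^2W$.

Let $Z$ be obtained from $\bu$ by rounding the first $n$ coordinates to $\sqrt\lambda\,\mathbb Z$ and setting the others to zero. Applying \eqref{eq:round} to each coordinate, we get
$$2\mathsf H(Z)\le\sum_{i\le n}\log\frac{C_1\lambda_i}\lambda,\qquad\text{while}\qquad\E\|\bu-Z\|^2\le\sum_i\min\{\lambda_i,\lambda\}\le\frac\lambda\vartheta W.$$
Let $p$ be the least index with $\hat\bu=D^{(p)}(E^{(p)}(\hat\bu))$, and let $X:=E^{(p)}(\hat\bu)-E^{(p)}(Z)$. Then $\E\|X\|^2\le4K^2\lambda W/\vartheta$. Let $X'$ be the rounding of $X$ to the lattice $\eta\sqrt{W/n}\,\mathbb Z^n$. By \eqref{eq:round},
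$$2\mathsf H(X')\le n\log\frac{4C_1K^2\lambda}{\eta^2\vartheta}.$$
The discrete vector $Y:=D^{(p)}(E^{(p)}(Z)+X')$ is a function of $(p,Z,X')$, and $\|Y-\hat\bu\|\le\eta\sqrt W$. Therefore
\begin{equation}\label{eq:Y}
\E\|\bu-Y\|^2\le4\eta^2W,\qquad2\mathsf H(Y)\le\sum_{i\le n}\log\frac{\lambda_i}\vartheta+r=\sum_i\log_+\frac{\lambda_i}\vartheta.
\end{equation}

From now on, $i$ ranges over the indices with $\lambda_i>0$. The numbers $\delta_i:=L\,\E(\xi_i-Y_i)^2$ are positive, since $\xi_i$ has a density. Let $I:=\{i:\lambda_i>\delta_i\}$. Apply Theorem~\ref{thm:slicing} to the marginal $\xi_I$, and use $\mathsf h(\xi_I\mid Y)\le\sum_{i\in I}\mathsf h(\xi_i-Y_i)$ together with the Gaussian bound on each term. This gives
\begin{equation}\label{eq:SLB}
2\mathsf H(Y)\ge2\mathsf h(\xi_I)-2\mathsf h(\xi_I\mid Y)\ge\sum_i\log_+\frac{\lambda_i}{\delta_i}.
\end{equation}
The function $t\mapsto t/\vartheta+\log_+(\lambda_i/t)$ is minimized at $t=\min\{\lambda_i,\vartheta\}$. Summing over $i$,
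$$\frac1\vartheta\sum_i\delta_i+\sum_i\log_+\frac{\lambda_i}{\delta_i}\ge\frac W\vartheta+\sum_i\log_+\frac{\lambda_i}\vartheta.$$
With \eqref{eq:Y} and \eqref{eq:SLB}, this yields $W\le\sum_i\delta_i\le4L\eta^2W=W/2$, a contradiction.
\end{proof}

We can now state our main result.

\begin{theorem}\label{thm:main}
Let $\bu$ be log-concave, let $\rho$ be a LeakyReLU with $\kappa\le\kappa_0$, and let $n_0\ge\dots\ge n_l$ be any skeleton. Set $N_k:=(1+\gamma k)n_k$. Then
\begin{equation}\label{eq:main}
c\max_{1\le k\le l}\W(n_k,CN_k)\;\le\;\Opt(\SOAE)\;\le\;e\max_{1\le k\le l}\W(\lfloor n_k/8\rfloor,cN_k).
\end{equation}
The first inequality holds for every bilipschitz activation, with universal constants. For the LeakyReLU, one also has
\begin{equation}\label{eq:sae}
\Opt(\SAE)\ge c\max_{1\le k\le l}\W\Big(n_k,\;Ckn_k\log\frac{en_1}{n_k}\Big).
\end{equation}
\end{theorem}
\begin{proof}
\emph{Lower bounds.} Fix an orthogonal network and an index $k$. Let
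$$E(\mathbf v):=\bV_k^\top(E_{k-1}(\mathbf v)-\bb_k),\qquad D(\bc):=(d_1\circ\dots\circ d_{k-1})(\bV_k\bc+\bb_k).$$
Then $E\circ D=\mathrm{Id}$, $\Lip(E)\Lip(D)\le\kappa^{k-1}$, and $\mathscr R$ takes values in $D(\R^{n_k})$. Lemma~\ref{lem:lower} with $P=1$ gives the first inequality in \eqref{eq:main}.

For a general $\SAE$, define $D$ with $\mathbf D_k$ in place of $\bV_k$, and count its affine pieces as in \cite{montufar}. Each of the maps $d_{k-1},\dots,d_1$ subdivides every existing piece of $\R^{n_k}$ by at most $n_1$ hyperplanes, hence into at most $\sum_{i\le n_k}\binom{n_1}i\le(en_1/n_k)^{n_k}$ parts. The range of $\mathscr R$ is thus covered by $P\le(en_1/n_k)^{(k-1)n_k}$ affine subspaces of dimension $n_k$. Lemma~\ref{lem:lower} with $K=1$ gives \eqref{eq:sae}.

\smallskip\noindent\emph{Upper bound.} For a small $c_1>0$ to be chosen, let $\vartheta:=\max_k\vartheta(\lfloor n_k/8\rfloor,c_1N_k)$ and $W:=\sum_i\min\{\lambda_i,\vartheta\}$. We must show that $\Opt(\SOAE)\le eW$. If $\vartheta=0$, then $\tau_{n_l}=0$ and Lemma~\ref{lem:relax} applies. Otherwise, let $m_0:=\#\{i:\lambda_i>e\vartheta\}$. We have
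\begin{equation}\label{eq:wf}
\tau_{m_0}+2m_0\vartheta\le eW,\qquad\sum_{i>n_k/8}\log_+\frac{\lambda_i}\vartheta\le c_1N_k\quad\text{for all }k.
\end{equation}
If $m_0\le1$, then $\tau_{n_l}\le eW$ and we are done. Otherwise, we apply Theorem~\ref{thm:upper} with $m:=2m_0\ge4$ and $\epsilon:=\sqrt\vartheta$.

By \eqref{eq:wf}, $m\le n_k/4+2c_1N_k$ for all $k$. If $n_k<m$, it follows that $m\le3c_1N_k$, and hence that $1+\gamma k>1/(3c_1)$. For $c_1$ small, this excludes $k=1$, so $m\le n_1$. It also implies $N_k\le2\gamma kn_k$. By Borell's lemma, $b_i\le C+\log_+(\lambda_i/\vartheta)$. Thus, whenever $n_k<m$,
$$\sum_{i=1}^m\min\Big\{1,\frac{C_*b_i}{\gamma k}\Big\}\le\frac{n_k}8+\frac{C_*}{\gamma k}(Cm+c_1N_k)\le\frac{n_k}8+2C_*(3C+1)c_1n_k.$$
For $c_1$ small this is at most $n_k/4$, and Theorem~\ref{thm:upper} gives $\Opt(\SOAE)\le\tau_m+m\vartheta\le eW$.
\end{proof}

\subsection{Consequences for the choice of the architecture}
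The two sides of \eqref{eq:main} differ only by constant factors, outside and inside $\W$. For polynomially decaying spectra, the inner factors can be moved outside.

\begin{corollary}\label{cor:poly}
In the setting of Theorem~\ref{thm:main}, suppose that $n_0\ge2n_1$ and that $A^{-1}i^{-1-\nu}\le\lambda_i\le Ai^{-1-\nu}$ for all $i\le n_0$, where $\nu>0$ and $A\ge1$. Let $N:=\min_{1\le k\le l}(1+\gamma k)n_k$. Then
$$cN^{-\nu}\le\Opt(\SOAE)\le CN^{-\nu},\qquad\Opt(\SAE)\ge c\Big(\frac{N\log(en_1)}\gamma\Big)^{-\nu},$$
with constants that depend only on $\kappa_0$, $A$ and $\nu$.
\end{corollary}
\begin{proof}
Given $r>0$, let $x:=r/(1+\nu)$. Since $\sum_{i\ge1}\log_+(x/i)\le x$, we have $\vartheta(0,r)\le Ax^{-1-\nu}$. Hence
$$\W(n,r)\le A\int_0^\infty\min\{t^{-1-\nu},x^{-1-\nu}\}\,dt\le Cr^{-\nu},$$
and the upper bound follows from \eqref{eq:main}.

Next, let $1\le n\le n_1$ and $n\le r\le(1+\log\kappa_0)n_1$. The index $j:=\min\{n_0,2\lceil r\rceil\}$ satisfies $j\ge2n$ and $cr\le j\le4r$. From $(j-n)\log_+(\lambda_j/\vartheta(n,Cr))\le Cr$ we get $\vartheta(n,Cr)\ge c\lambda_j$. Therefore $\W(n,Cr)\ge cj\lambda_j\ge cr^{-\nu}$. We apply this at the minimizing layer. In \eqref{eq:main} we take $r=N\le(1+\gamma)n_1$. In \eqref{eq:sae} we take $r=\min_kkn_k\log(en_1/n_k)$, which is at most $n_1$ and at most $N\gamma^{-1}\log(en_1)$.
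\end{proof}

Thus a deep orthogonal autoencoder is as accurate as POD with about $N$ modes. For a fixed LeakyReLU, removing all constraints on the weights gains at most a power of $\log(en_1)$. The widths $n_k=\lceil n_1/(1+\gamma(k-1))\rceil$ are, up to constants, the smallest that preserve the order of accuracy of the first layer. To compare with earlier bounds, take Gaussian data, a fixed LeakyReLU and the skeleton $(n_0,l^2,\dots,l^2,1)$ of depth $l$. By Remark~\ref{rem:gauss}, \eqref{eq:BF} at best locates the optimal error between the orders $l^{-2\nu}$ and $1$. Its true order is $l^{-\nu}$.

Our last result shows that the lower bound in \eqref{eq:BF} is attained in the limit, with constant one.

\begin{corollary}\label{cor:deep}
Let $\rho$ be standard, and consider the skeleton $(n_0,m,\dots,m,n)$ of depth $l\ge2$, where $1\le n<m$.
\begin{itemize}
\item[(i)] For every square-integrable $\bu$, the quantities $\Opt(\SAE)$, $\Opt(\SBAE)$ and $\Opt(\SOAE)$ all tend to $\tau_m$ as $l\to\infty$.
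\item[(ii)] Let $m\ge4$, $a>0$ and $\|\xi_i\|_\psi\le a$ for $i\le m$, with $a\ge1$ if $\rho$ is hyperbolic. Then
$$0\le\Opt(\SOAE)-\tau_m\le Cma^2\exp(-c\gamma ln/m).$$
\item[(iii)] If $\bu$ is log-concave, $\tau_m=0$ and $n\le m/2$, then
$$\Opt(\SOAE)\ge cm\lambda_m\exp(-C\gamma ln/m).$$
\end{itemize}
\end{corollary}
\begin{proof}
(i) Fix $\epsilon>0$ and let $\boldsymbol\xi:=(\xi_1,\dots,\xi_m)$. Apply Lemma~\ref{lem:pair} $m-n$ times, each time replacing two variables by their code, which is again square-integrable. The error of a pairing tends to zero as $b\to\infty$. We may therefore choose the parameters successively, so that each error, multiplied by the Lipschitz constant of the decoder built so far, is at most $\epsilon/m$. This gives a circuit $F$ on $\R^m$ and a coordinate projection $\mathbf P$ of rank $n$ such that $\|\boldsymbol\xi-F^{-1}(\mathbf PF(\boldsymbol\xi))\|_{L^2}\le\epsilon$.

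For all large $l$, we can run $F$ before the last layer. In the hyperbolic case, by \eqref{eq:perturb}, enough initial idle layers ensure that the reconstruction changes by at most $\epsilon$. Hence $\Opt(\SOAE)\le\tau_m+4\epsilon^2$ for all large $l$, and \eqref{eq:BF} concludes the argument.

(ii) Let $b:=\gamma ln/(4C_*m)$. If $b<1$, use $\Opt(\SOAE)\le\tau_n\le\tau_m+2ma^2$. Otherwise, take $\epsilon:=ae^{1-b}$, so that $b_i\le b$. Only $k=l$ has $n_k<m$, and \eqref{eq:kraft} holds there. If $a\ge1$, then also $C_*\log(1/\epsilon)\le C_*b\le\gamma l$. Theorem~\ref{thm:upper} gives the claim.

(iii) We may assume that $\lambda_m>0$. Then $\vartheta(n,r)\ge\lambda_me^{-r/(m-n)}$, so $\W(n,r)\ge m\lambda_me^{-2r/m}$. Apply the first inequality in \eqref{eq:main} with $k=l$.
\end{proof}

\section*{Conclusions}
We have estimated the optimal error of deep symmetric autoencoders directly in terms of the data and the skeleton. The analysis provides
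\begin{itemize}
\item \emph{a two-sided spectral bound} for log-concave data, whose constants do not deteriorate with depth;
\item \emph{the exact large-depth limit} for arbitrary square-integrable data, together with an exponential rate for subexponential data.
\end{itemize}

Some limitations should be kept in mind. The upper bound in \eqref{eq:main} is proved for the LeakyReLU only, since for the hyperbolic activation our construction spends additional layers on amplifying small components. For rapidly decaying spectra, the constants inside $\W$ affect the order of the error. The exponential rate is not established for hidden widths two and three. Finally, our results concern expressivity. The networks that we construct may have Lipschitz constants exponential in the depth, and Lemma~\ref{lem:lower} shows that, on log-concave data, a large gain over POD is impossible without such a loss of stability. Whether training can approach these bounds, for instance from the EYS initialization of \cite{BF}, is an open question.

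\appendix
\section{Technical proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:relax}]
(i) Let $\rho_B(x):=\rho(x+B)-\rho(B)$, so that $\rho_0=\rho$. These maps have the same bilipschitz constants as $\rho$. They converge locally uniformly, together with their inverses, to $\alpha x$ as $B\to-\infty$ and to $\beta x$ as $B\to+\infty$.

Consider a network whose neurons in layer $k$ use such activations, with a vector of shifts $\mathbf B_k$, and put $\mathbf B_0:=0$. It has the same reconstruction map as the $\SOAE$ with the same weights and with biases $\bb_k+\rho(\mathbf B_{k-1})-\bV_k\mathbf B_k$. Indeed, in both the encoder and the decoder, the $k$th hidden states of the two networks differ by the constant $\rho(\mathbf B_k)$. The reconstruction map of a relaxed network is therefore a pointwise limit of $\SOAE$ reconstruction maps. These are all $\kappa^l$-Lipschitz, so the errors converge by dominated convergence. Passing to principal coordinates and using only idle layers gives the error $\tau_{n_l}$.

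(ii) We have $\operatorname{LeakyReLU}_{\alpha,\beta}(x)=a_\theta^{-1}\big(b_\theta x+2|x|/(\sin\theta\cos\theta)\big)$. Its distance from $\rho(x)$ is thus at most $\sqrt2\,a_\theta^{-1}(\csc\theta+\sec\theta+\sqrt{a_\theta})$. Now $a_\theta\ge\cos(2\theta)/\sin^2\theta$, and $\kappa\le\kappa_0$ keeps $\theta$ away from $\pi/4$. The distance is therefore at most $C\theta$. Finally, $\gamma=2\log\tan(\pi/4+\theta)\ge4\theta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:elem}]
Let $\mathbf R_\varphi$ be the rotation by $\varphi$. The matrix $\operatorname{diag}(\kappa,1)\mathbf R_\varphi\operatorname{diag}(\kappa^{-1},1)$ has determinant one. Its norm is $1$ at $\varphi=0$ and $\kappa$ at $\varphi=\pi/2$. By continuity and the SVD, $\operatorname{diag}(t,1/t)$ is a circuit with two gates for every $t\in[1,\kappa]$. By the SVD again, $\mathbf A$ is a circuit with $2\lceil\gamma^{-1}\log\|\mathbf A\|_{\mathrm{op}}\rceil$ gates.

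Let $U_v(x,y):=(x,y+vx)$, $j:=\lceil1/\gamma\rceil$ and $G(x,y):=(\sigma^j(x),y)$, where $\sigma^j$ is the $j$th iterate. Then $G$ has cost at most $C$, and
$$U_{-v}G^{-1}U_vG(x,y)=\big(x,\;y+v(\kappa^j-1)x_+\big).$$
As $\kappa^j-1\ge1$, the choice $v=a/(\kappa^j-1)$ proves the second claim. The last one follows by writing $f$ as an affine function plus a linear combination of translates of $x_+$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:closure}]
(i) The definition is symmetric under inversion, and (a) is preserved by composition. If $\Delta(F_i,G_i)\le e^{-pb}$ for $i=1,2$, then
$$\|G_1G_2(\bz)-F_1F_2(\bz)\|\le e^{-pb}\big(1+\|G_2(\bz)\|\big)+\Lip(F_1)e^{-pb}(1+\|\bz\|)\le e^{(C-p)b}(1+\|\bz\|),$$
with $C$ independent of $p$. The same estimate holds for the inverses, which proves (b).

(ii) This follows from the triangle inequality for $\Delta$.

(iii) The first claim follows from Lemma~\ref{lem:elem}, and sums of functions correspond to compositions of shears. Let $f$ and $g$ be cheap. Let $Q$ replace $z_3$ by $\eta_Az_3+g(z_1)$, and let $U$ add $f(z_3)$ to $z_2$. For fixed $A$, the map $Q^{-1}UQ$ is cheap. It adds $f(g(z_1)+\eta_Az_3)$ to $z_2$ and fixes the other coordinates. Its $\Delta$-distance from the shear by $f\circ g$ is thus at most $2\Lip(f)\eta_A$. The latter shear satisfies (a), and $A$ is arbitrary, so (ii) applies.
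\end{proof}

\end{document}
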